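# Sharp Dimension Thresholds for Asymptotic Normality in the Generalized Partially Functional Linear Model with Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** In generalized partially functional linear models with an unknown link, asymptotic normality of the squared estimation error has been stated for $p=o(n^{1/4})$ retained coefficients and a twice differentiable link. We determine the critical growth rate for a link of Sobolev smoothness $s>1$. It is $n^{\kappa(s)}$, where $\kappa(s)=\min\{4(s-1)/(2s+1),\,2(s-1)/(2s-1),\,2/3\}$. For $p=o(n^{\kappa(s)})$, we construct an estimator whose standardized squared slope errors and root-$n$ scaled scalar errors are jointly asymptotically normal. We assume known bases, sub-Gaussian scores, one predictor with a Lipschitz conditional density, identifiability, blocks of comparable size and negligible truncation error. The error is measured in the information metric of a fixed window of index values. If $p/n^{\kappa(s)}\to\infty$ and $p=o(n)$, no estimator has this normal limit uniformly over the model class. The failure already occurs in Gaussian models in which the window loses no information.

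**Keywords:** functional data analysis; unknown link function; increasing dimension; second-order efficiency; van Trees inequality

**MSC:** 62G20; 62R10; 62C20

## 1. Introduction

In 2005, Müller and Stadtmüller [1] studied the generalized functional linear model truncated at $p$ components. They showed that the squared estimation error, multiplied by $n$, centered at $p$ and divided by $\sqrt{2p}$, is asymptotically standard normal when $p=o(n^{1/4})$. They also treated unknown links under further conditions. In 2011, Chen, Hall and Müller [2] obtained polynomial prediction rates with a nonparametric link. In 2023, Xiao, Li and Liu [3] allowed several functional and scalar predictors together with an unknown link. Their main result, Theorem 2, states a joint normal limit for the squared slope errors and the scalar coefficients. It again requires $o(n^{1/4})$ components and a twice differentiable link.

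Increasing dimension has also been studied outside functional data analysis. In 1988, Portnoy [4] obtained the condition $p=o(n^{2/3})$ for likelihood ratio statistics in exponential families. In 2014, Andresen [5] derived expansions for the single-index model when the fourth power of the total dimension is $o(n)$. In 2024, Sawaya, Uematsu and Imaizumi [6] treated coordinatewise inference in high-dimensional single-index models.

A second line of work concerns the second-order cost of a nuisance function. In 2006, Dalalyan, Golubev and Tsybakov [7] showed that this cost has relative order $n^{-2(s-1)/(2s+1)}$ when estimating the scalar shift of an unknown smooth signal. Such terms matter here, because a normal limit for the squared error determines the loss to relative precision $p^{-1/2}$.

These works do not determine how large $p$ can be, or how the answer depends on the link. We show that the critical exponent is

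$$
\kappa(s)=\begin{cases}4(s-1)/(2s+1),&1<s\le 3/2,\\ 2(s-1)/(2s-1),&3/2\le s\le2,\\ 2/3,&s\ge2.\end{cases}\tag{1}
$$

Theorem 1 and Corollary 1 give the joint limit for $p=o(n^{\kappa(s)})$. Thus $1/4$ becomes $2/3$ at smoothness two, and $1/4$ is exceeded for every $s>17/14$. Theorem 2 shows that no estimator improves the exponent uniformly over the model class.

Our estimator differs from that of [3], and our conditions are not nested with theirs. We require less of the link and the dimension. In return, we assume sub-Gaussian scores, a predictor with a Lipschitz conditional density, identifiability, comparable block sizes and a small truncation error, and we use a fixed window.

Several tools are borrowed. The estimating function is the usual single-index score [8,9]. Cross-fitting with independent preliminary estimates, used to reduce bias, follows ideas in [10,11]. The lower bound combines Le Cam's two-point argument with a localized form of the van Trees inequality; see [12], and [13] for weighted forms.

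Section 2 collects the tools, and Section 3 defines the model and the estimator. Section 4 proves the limit theorem and its sharpness. Section 5 discusses limitations.

## 2. Preliminaries

(1) Let $\mathcal H^a$ be the Sobolev space on $\mathbb R$ with norm $\|\phi\|_{(a)}^2=\int(1+y^2)^a|\mathscr F\phi(y)|^2dy$, where $\mathscr F$ is the unitary Fourier transform. The Plancherel and Hölder inequalities give

$$
\Big|\int\psi\phi\Big|\le\|\psi\|_{(a)}\|\phi\|_{(-a)},\qquad \|\phi\|_{(a)}\le\|\phi\|_{(0)}^{1-a/s}\|\phi\|_{(s)}^{a/s}\quad(0\le a\le s).
$$

For $0\le a\le1$ we have $\|\phi(\cdot+t)-\phi\|_{(0)}\le2|t|^a\|\phi\|_{(a)}$. Integrating this bound gives, for $1<s\le2$,

$$
\|g(\cdot+t)-g-tg'\|_{(0)}\le2|t|^s\|g'\|_{(s-1)}.\tag{2}
$$

Multiplication by a bounded Lipschitz function is bounded on $\mathcal H^a$ for $|a|\le1$.

(2) Bernstein's inequality and a net of the sphere give two standard bounds [14, Chapter 4]. For $n\ge p$ i.i.d. pairs $(\xi,\xi')$ of uniformly sub-Gaussian vectors in $\mathbb R^p$, the average of $\xi\xi'^T$ is within $O_p(\sqrt{p/n})$ of its mean in operator norm. A $k\times p$ matrix with independent, centered, uniformly sub-Gaussian rows has norm $O_p(\sqrt k+\sqrt p)$.

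(3) By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, empirical probabilities of intervals have uniform error $O_p(n^{-1/2})$.

(4) Consider a martingale difference array whose fourth moments sum to $o(1)$ and whose conditional variances sum to $v_0+o_p(1)$ for a constant $v_0$. Its row sums converge to $N(0,v_0)$ [15, Corollary 3.1].

**Lemma 1.** *Let $1<s\le2$, let $\psi,\phi\in\mathcal H^{s-1}$, and put $\Gamma(t)=\int\psi(u)\phi(u+t)\,du$. There is a number $\dot\Gamma$, bilinear in $(\psi,\phi)$, such that*

$$
|\dot\Gamma|\le\|\psi\|_{(s-1)}\|\phi\|_{(s-1)},\qquad|\Gamma(t)-\Gamma(0)-\dot\Gamma t|\le2|t|^{2s-2}\|\psi\|_{(s-1)}\|\phi\|_{(s-1)}.
$$

**Proof.** We have $\Gamma(t)=\int e^{ity}\,\overline{\mathscr F\psi}\,\mathscr F\phi\,dy$. For $s\le3/2$, take $\dot\Gamma=0$ and use $|e^{ix}-1|\le2|x|^{2s-2}$. For $s>3/2$, take $\dot\Gamma=\Gamma'(0)$ and use $|e^{ix}-1-ix|\le2|x|^{2s-2}$. □

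## 3. Model and Estimation

### 3.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ denotes a constant independent of $n$. We write $\mathbb P$ for the average over the subsample in use. We write $P$ for expectation over a new observation, with fitted quantities held fixed. The law of the data may depend on $n$, so the limit results are uniform over the class defined by our conditions.

### 3.2. Model

We observe $n$ i.i.d. copies of $(Y,X_1,\dots,X_d,Z_0,Z)$, where $X_j\in L^2[0,1]$, $Z_0\in\mathbb R$ and $Z\in\mathbb R^q$, with $d$ and $q$ fixed. The model is

$$
Y=g\Big(Z_0+\sum_{j=1}^d\int_0^1X_j\beta_j+Z^T\gamma\Big)+\varepsilon.\tag{3}
$$

An unknown link absorbs location and scale, so there is no intercept and $Z_0$ has coefficient one. Given the predictors, $\varepsilon$ has mean zero and variance $\sigma_\circ^2=\sigma^2(E[Y\mid\text{predictors}])$. The function $\sigma^2$ is known.

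Let $(\phi_{jk})_k$ be a known orthonormal basis, such as the principal components of $X_j$, with known score variances $\lambda_{jk}>0$. The vector $V$ lists $\lambda_{jk}^{-1/2}\int X_j\phi_{jk}$ for $k\le m_j$, followed by $Z$. The vector $\theta=(\theta_1,\dots,\theta_d,\gamma)$ lists $\lambda_{jk}^{1/2}\int\beta_j\phi_{jk}$, followed by $\gamma$. Both have dimension $p=q+\sum_jm_j$. The index in (3) is $\eta+\zeta$, where $\eta=Z_0+V^T\theta$ and $\zeta=\sum_j\zeta_j$ is the sum of the truncation remainders.

Fix constants $B,b>0$ and a Lipschitz window $\tau:\mathbb R\to[0,1]$ supported in $[-K,K]$. Put $\mathcal I=[-K-3,K+3]$ and

$$
\mathcal G_s=\{g:\ \|g\|_\infty,\ \|g'\|_\infty,\ \|g'\|_{(s-1)}\le B\}.
$$

Let $\mu(u)=E[V\mid\eta=u]$ on $\mathcal I$, extended constantly on each side. Define

$$
v=\max(\sigma^2,b),\qquad w=\tau g'/v(g),\qquad \tilde V=V-\mu(\eta),\qquad H=w(\eta)\tilde V,
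$$

$$
J=E[Hg'(\eta)V^T],\qquad\Omega=E[\sigma^2(g(\eta))HH^T],\qquad\Sigma=J^{-1}\Omega J^{-1}.
$$

Under the conditions below, if $\tau=1$ wherever $g'\neq0$, then $\Sigma^{-1}=E[g'(\eta)^2\tilde V\tilde V^T/\sigma^2(g(\eta))]$. This is the usual semiparametric information matrix.

An estimator $\hat\theta$ determines $\hat\gamma$ and truncated series $\hat\beta_j$. With $\Sigma_{jk}$ denoting the blocks of $\Sigma$, put

$$
d_j^2(\hat\beta_j,\beta_j)=(\hat\theta_j-\theta_j)^T\Sigma_{jj}^{-1}(\hat\theta_j-\theta_j)+E\zeta_j^2,\qquad T_j=\frac{n\,d_j^2(\hat\beta_j,\beta_j)-m_j}{\sqrt{2m_j}}.
$$

### 3.3. Estimation

Let $1<s\le2$. Smoother links are handled with $s=2$. Set

$$
\delta=\sqrt{p/n},\qquad h=\delta+n^{-1/(2s+1)},\qquad k_0=\lceil10/(s-1)\rceil+1.
$$

Split the sample into $L=4k_0+4$ folds of size $n_0=n/L$. Discarding fewer than $L$ observations to make $n_0$ an integer does not affect the results. Each execution of Step 1, 2 or 3 uses a new fold. Empty averages are zero.

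**Step 1** Take a $1/n$-net of $\{\|\vartheta\|\le B\}$ with log-cardinality $O(p\log n)$. Consider also the $B$-Lipschitz functions $\phi$ that are bounded by $B$ and constant on each side of $[-n^{1/8},n^{1/8}]$. Take an $n^{-1/8}$-net of this class in the supremum norm, with log-cardinality $O(n^{1/4})$. Let $Y^c$ be $Y$ clipped at $\pm n^{1/24}$. Minimize $\mathbb P[F^2-2Y^cF]$ over $F=\phi(Z_0+V^T\vartheta)$ in the two nets, and keep $\vartheta$.

**Step 2** Given $\vartheta_1$, put $U_1=Z_0+V^T\vartheta_1$. Let $\tilde g(u)$ be the average of $Y$ over $|U_1-u|\le h$. Choose $\hat g\in\mathcal G_s$ measurably, minimizing $\|\hat g-\tilde g\|_{L^2(\mathcal I)}$ to within $1/n$. Divide $[-K,K]$ into $\lceil2K/h\rceil$ equal bins. Let $\hat\mu(u)$ be the average of $V$ over observations whose $U_1$ lies in the bin of $u$. Put $\hat w=\tau\hat g'/v(\hat g)$.

**Step 3** Given also $\vartheta_2$, put $U_2=Z_0+V^T\vartheta_2$ and

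$$
\hat H=\hat w(U_1)\{V-\hat\mu(U_1)\},\qquad\hat D=\tfrac12\{\hat g'(U_1)+\hat g'(U_2)\},\qquad\hat J=\mathbb P[\hat H\hat DV^T].
$$

The update is

$$
\vartheta^+=\vartheta_1+\hat J^{-1}\mathbb P[\hat H\{Y-\hat g(U_1)\}],
$$

or $\vartheta_1$ if $\hat J$ is singular.

**Step 4** Starting from Step 1, perform Steps 2 and 3 a total of $k_0$ times, with $\vartheta_1=\vartheta_2$ equal to the current value. Call the result a pilot.

**Step 5** Compute two pilots $\vartheta_1,\vartheta_2$ from disjoint folds. Apply Steps 2 and 3 to them on the last two folds. Call the result $\hat\theta^{(l)}$, where $l$ is the fold used in this last update.

**Step 6** Rotate the folds cyclically and set $\hat\theta=L^{-1}\sum_{l=1}^L\hat\theta^{(l)}$.

The average in $\hat D$ is a trapezoidal rule. It turns the quadratic bias of the update into a bilinear function of two independent errors.

## 4. Asymptotic Properties

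We use the following conditions.

- (C1) $\|\theta\|\le B$, $EZ_0^2\le B$, and $a^TV$ has sub-Gaussian norm at most $B$ for every unit vector $a$. Also $E[\varepsilon^4\mid\text{predictors}]\le B$. The function $\sigma^2$ is $B$-Lipschitz with values in $[0,B]$, and $\sigma^2(g(u))\ge b$ on $\mathcal I$.
- (C2) Given $V$, the variable $\eta$ has a density $f(\cdot\mid V)$ that is bounded by $B$ and $B$-Lipschitz. The marginal density $f$ is at least $b$ on $\mathcal I$.
- (C3) $g\in\mathcal G_s$.
- (C4) $\Omega\succeq bI$, and $E\operatorname{Var}\{g(\eta)\mid Z_0+V^T\vartheta\}\ge b\|\vartheta-\theta\|^2$ whenever $\|\vartheta\|\le B$.
- (C5) For every $j$, $m_j\asymp p\to\infty$ and $nE\zeta_j^2\to0$.

**Remark 1.** Conditions (C2) and (C4) hold for suitable constants in the following case. Assume (C1) and $\operatorname{Cov}(V)\succeq cI$. Let $Z_0$ be independent of $V$, with a fixed positive Lipschitz density $f_0$. Let $\tau=1$ on $[-1,1]$, and let $g$ be nondecreasing with $g(1)-g(-1)\ge c$.

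Condition (C2) is then immediate. For (C4), let $V'$ be an independent copy of $V$, and let $U=Z_0+V^T\vartheta$ have density $f_U$. Then

$$
2f_U(u)^2\operatorname{Var}\{\phi(V)\mid U=u\}=E\big[\{\phi(V)-\phi(V')\}^2f_0(u-V^T\vartheta)f_0(u-V'^T\vartheta)\big].
$$

Fix a unit vector $a$. By the Paley–Zygmund and Markov inequalities, with probability bounded below, $|a^T(V-V')|\ge c'$ while the products of $V,V'$ with $\theta,\vartheta$ are bounded. Taking $\vartheta=\theta$ and $\phi(V)=a^TV$ bounds $\Omega$ from below. For the second part of (C4), take $a$ parallel to $\vartheta-\theta$ and $\phi(V)=g(u-V^T(\vartheta-\theta))$. Then use $\int|g(u+t)-g(u)|\,du\ge c|t|$, valid for bounded $t$ on a large fixed interval.

In particular, the conditions allow non-Gaussian curves, binary responses, and the logistic and probit links.

### 4.1. Asymptotic Convergence of $\hat g$ and $\hat\mu$

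In Sections 4.1 and 4.2 we assume (C1)–(C5), $1<s\le2$ and $p=o(n^{\kappa(s)})$. The last condition is equivalent to $\sqrt p\,h^{2s-2}\to0$. It implies

$$
p=o(n^{2/3}),\qquad\delta h^{2s-2}+h^{s+1}=o(n^{-1/2}).\tag{4}
$$

By (C1), $\|E[V\phi(V)]\|\le C\{E\phi(V)^2\}^{1/2}$ for every $\phi$. Hence $\mu(u)=E[Vf(u\mid V)]/f(u)$ is bounded and Lipschitz in Euclidean norm. Also $\|w\|_{(s-1)}\le C$ and $bI\preceq\Omega\preceq J\preceq CI$.

We say that a random vector $\Delta$ has *accuracy* $(\bar\delta,\lambda)$ if $\|\Delta\|=O_p(\bar\delta)$ and $\Delta^TA\Delta=O_p(\lambda^2\operatorname{tr}A)$ for every deterministic sequence $A\succeq0$. The second bound is then uniform in $A$, so it also holds for random $A$ independent of $\Delta$.

Write $\Delta_k=\vartheta_k-\theta$ and $t_k=V^T\Delta_k$, so that $U_k=\eta+t_k$. Suppose that $\Delta_1$ has accuracy $(\bar\delta,\lambda)$ and $\|\Delta_2\|=O_p(\bar\delta)$, where $\bar\delta\ge\delta$ and $\bar\delta+\lambda\le Cn^{-1/20}$. Define

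$$
\bar h=h+\bar\delta,\qquad\nu=\bar h^s+\lambda,\qquad\rho=\nu^{(s-1)/s}.
$$

For large $n$ we have $\bar h\le\bar h^{s-1}\le\rho$ and $\bar h\rho\le\nu\le\rho^2$. In each proof we condition on the folds used earlier. We also put $\zeta^*=g(\eta+\zeta)-g(\eta)$, so that $E\zeta^{*2}=o(1/n)$.

**Lemma 2.** *The estimates in Step 2 satisfy*

$$
\|\hat g-g\|_{L^2(\mathcal I)}=O_p(\nu),\qquad\sup_{\|a\|=1}\|a^T(\hat\mu-\mu)\|_{L^2[-K,K]}=O_p(\bar h),\qquad\sup_{|u|\le K}\|\hat\mu(u)-\mu(u)\|=O_p(\sqrt h+\bar h).
$$

**Proof.** The density of $U_1$ is $Ef(u-t_1\mid V)=f(u)+O(\|\Delta_1\|)$. Likewise, $\mu_1(u)=E[V\mid U_1=u]$ is within $C\|\Delta_1\|$ of $\mu(u)$ on $\mathcal I$. Since $h\ge n^{-1/3}$, the DKW inequality shows that, with probability tending to one, every smoothing interval and every bin contains at least $cnh$ observations.

Let $k_h=(2h)^{-1}1_{[-h,h]}$. It suffices to bound $\mathbb P[k_h(U_1-u)\{Y-g(u)\}]$ in $L^2(\mathcal I)$. Its variance is at most $C/(nh)\le Ch^{2s}$. By Cauchy–Schwarz, the contribution of $\zeta^*$ to its mean has norm at most $C(E\zeta^{*2})^{1/2}$. The rest of the mean is

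$$
E[\{g(u+y)-g(u)\}f(u+y\mid V)],\qquad y=hx-t_1,
$$

where $x$ is an independent uniform variable on $[-1,1]$. Replacing $f(u+y\mid V)$ by $f(u\mid V)$ costs $CEy^2$. By (2), replacing the increment of $g$ by $yg'(u)$ costs $CE|y|^s$. What remains is $-g'(u)f(u)\mu(u)^T\Delta_1$. Its norm is $O_p(\lambda)$, because $\int_{\mathcal I}\mu\mu^T$ has bounded trace. This proves the bound for $\tilde g$, and hence for $\hat g$.

Conditionally on a bin, the law of $V$ has a bounded density with respect to its marginal law. It is therefore sub-Gaussian, and its mean is within $O_p(\bar h)$ of $\mu(u)$ throughout the bin. Given the bin memberships, the centered bin averages form a matrix with $O(1/h)$ independent rows of sub-Gaussian norm $C(nh)^{-1/2}$. Its operator norm is

$$
O_p\big(\sqrt{(p+1/h)/(nh)}\big)=O_p(\sqrt h).
$$

This bounds each row. Multiplying by the square root of the bin length gives the directional $L^2$ bound. □

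### 4.2. Asymptotic Convergence of $\hat\theta$

**Lemma 3.** *In Step 3, $\|\hat J-J\|=O_p(\rho)$. With probability tending to one,*

$$
\hat J(\vartheta^+-\theta)=\mathbb P[\hat H\varepsilon]+\mathcal T(\Delta_1,\Delta_2)+r_n,\qquad\|r_n\|=O_p(\bar\delta\rho^2+\bar h\nu)+o_p(n^{-1/2}).\tag{5}
$$

*Here $\mathcal T$ is a deterministic bilinear map with $\|\mathcal T(x,y)\|\le C\|x\|\|y\|$.*

**Proof.** With probability tending to one, $|t_1|,|t_2|\le1$ throughout the fold. The update then uses $\hat g$ only on $[-K-2,K+2]$. We may therefore multiply $e=\hat g-g$ by a smooth cutoff that equals one there and is supported in $\mathcal I$. After this change, $\|e\|_{(0)}=O_p(\nu)$ and $\|e\|_{(s)}+\|e'\|_\infty\le C$.

Note that

$$
\hat w-w=\tau e'/v(g)+\tau\hat g'\{1/v(\hat g)-1/v(g)\}.
$$

Interpolation of $e$ at orders $1$ and $2-s$, together with $\nu\le\rho^2$, gives

$$
\|e'\|_{(0)}+\|\hat w-w\|_{(0)}=O_p(\rho),\qquad\|e'\|_{(1-s)}+\|\hat w-w\|_{(1-s)}=O_p(\rho^2).\tag{6}
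$$

For a function $\phi$ of a new observation, let $[\![\phi]\!]$ be the $L^4$ norm of $(P[\phi^2\mid V])^{1/2}$. Given $V$, the variables $t_k$ are constants and $\eta$ has a bounded density. Thus (6), the translation bound in Section 2 and Lemma 2 yield

$$
[\![\hat w(U_1)-w(\eta)]\!]+[\![\hat D-g'(\eta)]\!]+\sup_{\|a\|=1}[\![a^T(\hat H-H)]\!]=O_p(\rho).\tag{7}
$$

With probability tending to one, $\hat\mu$ is bounded, so $\hat H$ and $\hat H\hat D$ are sub-Gaussian. Hence $\|\mathbb P[\hat H\hat H^T]\|=O_p(1)$, and (7) gives $\|\hat J-J\|=O_p(\delta+\rho)=O_p(\rho)$.

By the definition of the update,

$$
\hat J(\vartheta^+-\theta)=\mathbb P[\hat H\{\varepsilon+\zeta^*-e(U_1)+r\}],\qquad r=g(\eta)-g(U_1)+t_1\hat D.
$$

Cauchy–Schwarz gives $\|\mathbb P[\hat H\zeta^*]\|=o_p(n^{-1/2})$. By (2) and the bounds leading to (7), $[\![r]\!]=O_p(\bar\delta\rho)$ and $[\![e(U_1)]\!]=O_p(\nu)$. Replacing $\mathbb P$ by $P$ in the last two terms therefore costs $O_p(\delta\nu)$. Next, Lemma 2 gives

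$$
\|P[\hat He(U_1)]\|=\|P[(\hat w\,e\,(\mu_1-\hat\mu))(U_1)]\|=O_p(\bar h\nu),
$$

and (7) gives $\|P[(\hat H-H)r]\|=O_p(\bar\delta\rho^2)$.

It remains to evaluate $P[Hr]$. For a unit vector $a$, put

$$
\psi(u)=w(u)\,a^T\{V-\mu(u)\}f(u\mid V),\qquad\text{so that}\quad\|\psi\|_{(s-1)}\le C(1+|a^TV|).
$$

By duality and (6), replacing $\hat g'$ by $g'$ in $r$ costs $O_p(\bar\delta\rho^2)$, uniformly in $a$. After this replacement, apply Lemma 1 with $\phi=g'$. The conditional mean of $a^THr$ given $V$ is

$$
-\int_0^{t_1}\Gamma(t)\,dt+\frac{t_1}2\{\Gamma(t_1)+\Gamma(t_2)\}=\tfrac12\dot\Gamma\,t_1t_2+O\big(\|\psi\|_{(s-1)}(|t_1|+|t_2|)^{2s-1}\big).
$$

The remainder has expectation $O_p(\bar\delta^{2s-1})=O_p(\bar\delta\rho^2)$. Define $a^T\mathcal T(x,y)=\frac12E[\dot\Gamma\,(V^Tx)(V^Ty)]$. This is linear in $a$, and (C1) gives the stated bound. □

**Lemma 4.** *The error of each pilot has accuracy $(\delta,h^s)$.*

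**Proof.** In Step 1, Hoeffding's inequality and a union bound control the criterion uniformly to within $O_p(n^{-1/8}\sqrt{\log n})$. Clipping costs $O(n^{-1/8})$, and $\zeta^*$ costs $o(n^{-1/2})$. Some candidate has $E\{F-g(\eta)\}^2=O(n^{-1/4})$. Hence the minimizer satisfies $P\{F-g(\eta)\}^2=O_p(n^{-1/8}\sqrt{\log n})$. By (C4), its error in $\theta$ is $O_p(n^{-1/20})$.

Now apply Lemma 3 with $\Delta_1=\Delta_2$ and $\lambda=\bar\delta$. In this case $\rho^2\le C\bar h^{s-1}$ and $\bar h\nu\le C(h^{s+1}+\bar\delta\bar h)$. Given the predictors and the earlier folds, $\hat J^{-1}\mathbb P[\hat H\varepsilon]$ is centered, with covariance of norm $O_p(1/n)$. By (4), the updated error therefore has accuracy

$$
\big(\delta+\bar\delta\bar h^{s-1},\ \ n^{-1/2}+\bar\delta\bar h^{s-1}\big).
$$

Since $\bar h\le Cn^{-1/20}$, after $k_0-1$ rounds we can take $\bar\delta=\delta$. The last round gives the second component $n^{-1/2}+C\delta h^{s-1}\le Ch^s$. □

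From now on we consider Step 5. There $\nu\asymp h^s$, $\rho\asymp h^{s-1}$ and $\sqrt p\,\rho^2\to0$. By (4), $\|r_n\|=o_p(n^{-1/2})$.

**Lemma 5.** *For deterministic matrices $A$ of bounded norm,*

$$
\operatorname{tr}\{A(\hat J-J)\}=o_p(\sqrt p),\qquad\mathbb P[\sigma_\circ^2H^TA(\hat H-H)]=o_p(\sqrt p).
$$

**Proof.** We make four reductions, each with cost $o_p(\sqrt p)$.

- Replacing $\mathbb P$ by $P$ costs $O_p(p/\sqrt n)$.
- Replacing $\sigma_\circ^2$ by $\sigma^2(g(\eta))$ costs $o_p(p/\sqrt n)$.
- Replacing $\hat\mu(U_1)$ by $\mu(\eta)$ costs $O_p(\sqrt{ph})$, by Lemma 2.
- Dropping the term containing $\{\hat w(U_1)-w(\eta)\}\{\hat D-g'(\eta)\}$ costs $O_p(p\rho^2)$, by (7).

The remaining terms have the form $P[\{\hat\phi(U_k)-\phi(\eta)\}\Theta(\eta,V)]$, where $\phi$ is $w$ or $g'$. The factor $\Theta$ is one of

$$
g'(\eta)V^TA\tilde V,\qquad w(\eta)V^TA\tilde V,\qquad\sigma^2(g(\eta))\,w(\eta)\tilde V^TA\tilde V.
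$$

In each case $\psi=\Theta(\cdot,V)f(\cdot\mid V)$ satisfies $\|\psi\|_{(s-1)}\le C(1+\|V\|^2)$. By duality and (6), replacing $\hat\phi$ by $\phi$ costs $O_p(p\rho^2)$. Lemma 1 then leaves $E[\dot\Gamma V]^T\Delta_k+O_p(p\rho^2)$. The vector $E[\dot\Gamma V]$ is deterministic and has norm at most $Cp$. By Lemma 4, its contribution is $O_p(ph^s)=O_p(p\rho^2)=o_p(\sqrt p)$. □

**Theorem 1.** *Assume (C1)–(C5), $1<s\le2$ and $p=o(n^{\kappa(s)})$. Let $A$ be deterministic symmetric matrices and $a$ deterministic vectors, both of bounded norm. Suppose that $2\operatorname{tr}\{(A\Sigma)^2\}/p+a^T\Sigma a\to v_0$. Then*

$$
\frac{n(\hat\theta-\theta)^TA(\hat\theta-\theta)-\operatorname{tr}(A\Sigma)}{\sqrt p}+\sqrt n\,a^T(\hat\theta-\theta)\xrightarrow{d}N(0,v_0).\tag{8}
$$

**Proof.** Let $\mathbb P_l$ be the average over fold $l$. Put $M_l=J^{-1}\mathbb P_l[H\varepsilon]$ and $R_l=\hat\theta^{(l)}-\theta-M_l$. We first show that, for all $k$ and $l$,

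$$
\|R_l\|^2=o_p(\sqrt p/n),\qquad M_k^TAR_l=o_p(\sqrt p/n),\qquad a^TR_l=o_p(n^{-1/2}).\tag{9}
$$

Define

$$
Q=\hat H-H-(\hat J-J)J^{-1}H,\qquad G=\mathbb P_l[Q\varepsilon].
$$

By (5), $R_l=\hat J^{-1}\{G+\mathcal T(\Delta_1,\Delta_2)+r_n\}$. By (7), $\mathbb P_l\|Q\|^2=O_p(p\rho^2)$, so $\|G\|=O_p(\delta\rho)$. The bilinear term is $O_p(\delta^2)=O_p(\delta\rho)$. Since $\|\hat J^{-1}-J^{-1}\|=O_p(\rho)$ and $\delta\rho^2=o(n^{-1/2})$,

$$
R_l=J^{-1}\{G+\mathcal T(\Delta_1,\Delta_2)\}+o_p(n^{-1/2}),
$$

where the remainder is measured in norm. This gives the first claim in (9). For the other two, take $y=J^{-1}a$ or $y=J^{-1}AM_k$, and note that $\|M_k\|=O_p(\delta)$.

*The bilinear term.* The vector $y$ depends on at most one fold. Hence one pilot is independent of the pair formed by $y$ and the other pilot. Lemma 4 gives

$$
y^T\mathcal T(\Delta_1,\Delta_2)=O_p(\|y\|\delta h^s)=o_p(\|y\|n^{-1/2}).
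$$

*The term $G$ when $y$ does not depend on fold $l$.* Condition on the other folds and on the predictors in fold $l$. Then $y^TG$ is centered, with variance at most $Cn^{-1}\mathbb P_l(y^TQ)^2=O_p(\rho^2\|y\|^2/n)$. This suffices.

*The term $G$ when $y=J^{-1}AM_l$.* Put $A_1=J^{-1}AJ^{-1}$ and $c_{ij}=H_j^TA_1Q_i$. Then

$$
y^TG=n_0^{-2}\sum_{i,j}c_{ij}\varepsilon_i\varepsilon_j.
$$

Under the same conditioning, its variance is at most

$$
Cn^{-4}\sum_{i,j}c_{ij}^2\le Cn^{-2}\|\mathbb P_l[HH^T]\|\,\mathbb P_l\|Q\|^2=O_p(p\rho^2/n^2).
$$

With $\hat\Omega=\mathbb P_l[\sigma_\circ^2HH^T]$, its conditional mean is

$$
n_0^{-1}\Big(\mathbb P_l[\sigma_\circ^2H^TA_1(\hat H-H)]-\operatorname{tr}\{A_1(\hat J-J)J^{-1}\hat\Omega\}\Big).
$$

Since $\|\hat\Omega-\Omega\|=O_p(\delta)$, replacing $\hat\Omega$ by $\Omega$ changes the trace by $O_p(p\rho\delta)=o_p(\sqrt p)$. Lemma 5 now shows that the mean is $o_p(\sqrt p/n)$. This proves (9).

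By (9), we may replace $\hat\theta-\theta$ in (8) by $n^{-1}\sum_{i=1}^n\xi_i$, where $\xi_i=J^{-1}H_i\varepsilon_i$. These vectors are i.i.d. and centered, with $E(y^T\xi_i)^4\le C\|y\|^4$ for deterministic $y$. Their covariance $\Sigma_\circ$ satisfies $\|\Sigma_\circ-\Sigma\|=o(n^{-1/2})$. The diagonal part of the quadratic form is

$$
n^{-1}\sum_i\xi_i^TA\xi_i=\operatorname{tr}(A\Sigma)+O_p(p/\sqrt n)=\operatorname{tr}(A\Sigma)+o_p(\sqrt p).
$$

The left side of (8) is therefore, up to $o_p(1)$, the martingale

$$
\sum_in^{-1/2}\xi_i^Ty_i,\qquad y_i=a+2(np)^{-1/2}A\sum_{j<i}\xi_j.
$$

We have $E\|y_i\|^4\le C$, so the fourth moments of the increments sum to $O(1/n)$. The conditional variances sum to $n^{-1}\sum_iy_i^T\Sigma_\circ y_i$, whose mean tends to $v_0$.

For a symmetric matrix $A_2$ of bounded norm, a quadratic form with matrix $A_2$ in $\sum_{j<i}\xi_j$ has variance at most $C(np^2+n^2p)$. A bounded linear form in the same sum has variance at most $Cn$. Hence $\operatorname{Var}(y_i^T\Sigma_\circ y_i)\le C/p$ uniformly in $i$. The martingale central limit theorem gives (8). □

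**Corollary 1.** *Under the assumptions of Theorem 1, each $T_j$ converges to $N(0,1)$. Suppose also that*

$$
\frac{\operatorname{tr}(\Sigma_{jj}^{-1}\Sigma_{jk}\Sigma_{kk}^{-1}\Sigma_{kj})}{\sqrt{m_jm_k}}\to\mathcal R_{jk},\qquad1\le j,k\le d.
$$

*Then*

$$
\big(T_1,\dots,T_d,\ \sqrt n\,\Sigma_{\gamma\gamma}^{-1/2}(\hat\gamma-\gamma)\big)\xrightarrow{d}N\big(0,\operatorname{diag}(\mathcal R,I_q)\big).
$$

*For $s>2$, the same conclusions hold when $p=o(n^{2/3})$.*

**Proof.** In (8), take $A$ block diagonal with blocks $c_j\sqrt{p/(2m_j)}\,\Sigma_{jj}^{-1}$ and a zero block for $\gamma$. Take $a$ supported on the coordinates of $\gamma$. Apply (C5) and the Cramér–Wold device. For $s>2$, use $\mathcal G_s\subset\mathcal G_2$. □

**Remark 2.** The limit in [3] is stated with identity covariance. In Corollary 1, the squared errors are asymptotically independent exactly when $\mathcal R_{jk}=0$ for all $j\ne k$. The weight matrices of [3], when bounded, can also be used in (8), with centering $\operatorname{tr}(A\Sigma)$.

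The larger range of $p$ admits rougher slopes. If $E\zeta_j^2\asymp m_j^{-\alpha}$, then (C5) is compatible with the growth condition when $\alpha>1/\kappa(s)$. For $s\ge2$ this means $\alpha>3/2$, whereas $p=o(n^{1/4})$ would require $\alpha>4$.

### 4.3. Sharpness of the Growth Condition

In this subsection $s>1$, $\sigma^2\equiv1$ and $\tau=1$ on $[-1,1]$. We assume $m_j\asymp p$, $p=o(n)$ and $p/n^{\kappa(s)}\to\infty$.

Let $Z_0$, the coordinates of $Z$, all standardized scores and $\varepsilon$ be independent $N(0,1)$ variables. Set all coefficients to zero except the first $m=m_1$ coefficients of $\beta_1$. From now on, $\theta$ and $V$ denote this block. The remaining predictors are ancillary, and we condition on them.

Fix a smooth function $g_0$ such that $0\le g_0'\le1$, $g_0'=1$ on $[-1/2,1/2]$, and $g_0'=0$ outside $[-1,1]$. Fix a smooth function $\varphi$ supported in $(0,1)$, with $|\varphi'|\le1/2$ and $\varphi(u)=u^2/8$ on $[1/4,3/4]$. For signs $\omega_k$, put

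$$
g_\omega(u)=g_0(u)+\alpha\ell\sum_k\omega_k\varphi(u/\ell-k).
$$

The sum runs over the cells $[k\ell,(k+1)\ell]$ contained in $[-1/2,1/2]$.

Let $\epsilon$ be a small constant and put $t=\epsilon\sqrt{m/n}$. We distinguish three cases.

| Case | Range | $\ell$ | $\alpha$ | Signs $\omega_k$ | $x$ |
|---|---|---|---|---|---|
| (a) | $s<2$, $\sqrt{m/n}\le n^{-1/(2s+1)}$ | $\epsilon n^{-1/(2s+1)}$ | $\ell^{s-1}$ | independent uniform | $\alpha/64$ |
| (b) | $s<2$, $\sqrt{m/n}>n^{-1/(2s+1)}$ | $4t$ | $\ell^{s-1}$ | all $+1$ | $\alpha/64$ |
| (c) | $s\ge2$ | a constant $\le1/18$ | $1$ | all $+1$ | $t/(16\ell)$ |

In every case $0\le g_\omega'\le3/2$, and $g_\omega'\ge1/2$ on $[-1/2,1/2]$. In (a) and (b), interpolation gives $\|g_\omega'-g_0'\|_{(s-1)}\le C\alpha\ell^{1-s}=C$. In (c), the link is a fixed smooth function. By Remark 1, these models satisfy (C1)–(C5) for $\|\theta\|\le2$ and suitable $B,b$. The constants $C$, $c_1$ and $\epsilon$ below do not depend on $\ell$.

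Gaussian conditioning gives

$$
\Sigma_{11}^{-1}=c(\theta,\omega)(I+\theta\theta^T)^{-1},\qquad c(\theta,\omega)=E[g_\omega'(\eta)^2\mid\theta,\omega].
$$

Give $\theta$ the prior $N(0,I/m)$, independently of $\omega$. Probabilities now refer to the joint law of the parameters and the data.

Let $\bar c$ be the value of $c(\theta,\omega)$ at $\|\theta\|=1$ and $\omega\equiv1$. It is bounded below and is at most $9/4$. The function $c$ is Lipschitz in $\|\theta\|^2$. In (a), its dependence on $\omega$ is $O(\alpha\ell)=O(m^{-1/2})$, since $\int\varphi'=0$ and the density of $\eta$ is Lipschitz. With $\psi_i=\{Y_i-g_\omega(\eta_i)\}g_\omega'(\eta_i)$, it follows that

$$
E|c(\theta,\omega)-\bar c|+E\Big|n^{-1}\sum_i\psi_i^2-\bar c\Big|\le Cm^{-1/2}.\tag{10}
$$

Split $\theta=(\theta^{[1]},\theta^{[2]})$, and likewise $V$, into halves of dimensions $k_1=\lceil m/2\rceil$ and $k_2=m-k_1$. Let $\mathcal F_r$ be generated by the data and $\theta^{[r]}$. The next lemma shows that $\psi_i$ remains uncertain even when one half of $\theta$ is revealed.

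**Lemma 6.** *Let $\bar\psi_i=E[\psi_i\mid\mathcal F_1]$ and $\Pi=n^{-1}\sum_i\Pr(|\psi_i-\bar\psi_i|\ge x\mid\mathcal F_1)$. There is a constant $c_1>0$ such that, for sufficiently small $\epsilon$ and all large $n$, $E\Pi\ge c_1/4$.*

**Proof.** Let $E_i$ be the event that $|\varepsilon_i|\ge1$ and $\eta_i/\ell-k\in[1/4,1/2]$ for one of the cells $k$. Then $\Pr(E_i)\ge c_1$ for an absolute constant $c_1>0$.

Define a transformation $\Phi_i$ that fixes the data and $\theta^{[1]}$. In (a), it flips the sign of the cell containing $\eta_i$, if there is one. In (b) and (c), it adds $z_i=tV_i^{[2]}/\|V_i^{[2]}\|^2$ to $\theta^{[2]}$, which increases $\eta_i$ by $t$.

On $E_i$, the value $g_\omega'(\eta_i)$ changes by at least $4x$. The value $g_\omega(\eta_i)$ changes by at most $\alpha\ell/2$ in (a), and by at most $3t/2$ otherwise. For large $n$, both bounds are at most $4x/3$. Hence $|\psi_i\circ\Phi_i-\psi_i|\ge2x$ on $E_i$.

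We next bound the Kullback–Leibler divergence between the joint law and its image under $\Phi_i$. In (a) the prior is invariant, and the divergence is at most

$$
C\alpha^2\ell^2(1+n\ell)\le C\epsilon^{2s+1}+o(1).
$$

In (b) and (c), $E\|z_i\|^2=t^2/(k_2-2)$. The prior and the likelihood together contribute at most

$$
C\{t^2+(m+n)E\|z_i\|^2\}\le C\epsilon^2.
$$

By Pinsker's inequality, the total variation distance is at most $c_1/2$ for small $\epsilon$. Since $\Phi_i$ fixes $\bar\psi_i$,

$$
c_1\le\Pr(|\psi_i-\bar\psi_i|\ge x)+\Pr(|\psi_i\circ\Phi_i-\bar\psi_i|\ge x)\le2\Pr(|\psi_i-\bar\psi_i|\ge x)+c_1/2.
$$

Averaging over $i$ proves the lemma. □

For an arbitrary estimator $\hat\theta$ and $r=1,2$, define

$$
e_r=\hat\theta^{[r]}-\theta^{[r]},\qquad Q_r=I+2\theta^{[r]}\theta^{[r]T},\qquad W_r=n\bar c\,e_r^TQ_r^{-1}e_r.
$$

Put $\Lambda=mx^2$ and $\varrho=\sqrt m+m^2/n$.

**Lemma 7.** *Let $0\le y\le m$. Let $F:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,y]$ and zero on $[y+\sqrt m,\infty)$, with $|F'|\le2/\sqrt m$. For all large $n$ and every estimator,*

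$$
(k_r-y)\,EF(W_r)+1_{\{r=1\}}\frac\Lambda5E[F(W_r)\Pi]\le C\varrho.\tag{11}
$$

**Proof.** The score in $\theta^{[r]}$ of the joint density of $\theta^{[r]}$ and the data is

$$
S=\sum_iE[\psi_i\mid\mathcal F_r]V_i^{[r]}-m\theta^{[r]}.
$$

Given $\theta^{[r]}$, the components of the $V_i^{[r]}$ orthogonal to $\theta^{[r]}$ are standard Gaussian and independent of all other variables. They therefore do not enter $E[\psi_i\mid\mathcal F_r]$. The squared norm of the orthogonal part of $S$ is thus $\sum_iE[\psi_i\mid\mathcal F_r]^2$ times an independent $\chi^2_{k_r-1}$ variable. By Jensen's inequality, the parallel part of $S$ and $\theta^{[r]T}S$ have second moments at most $C(n+m^2)$.

The conditional variance formula gives

$$
n^{-1}\sum_iE[\psi_i\mid\mathcal F_r]^2\le E\Big[n^{-1}\sum_i\psi_i^2\,\Big|\,\mathcal F_r\Big]-1_{\{r=1\}}x^2\Pi.
$$

Using (10) and $k_1/\bar c\ge m/5$, we obtain

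$$
\frac{S^TQ_rS}{n\bar c}\le k_r-1_{\{r=1\}}\frac\Lambda5\Pi+\Xi,\qquad E|\Xi|\le C\varrho.\tag{12}
$$

Fix the data and view $e_rF(W_r)$ as a vector field in $\theta^{[r]}$. It has compact support for large $n$. Indeed, $m=o(n)$, while $e_r^TQ_r^{-1}e_r\ge\|e_r\|^2/(1+2\|\theta^{[r]}\|^2)\to1/2$ as $\|\theta^{[r]}\|\to\infty$. Differentiation gives

$$
e_r^T\nabla W_r=-2W_r-4W_r\,\theta^{[r]T}Q_r^{-1}e_r,\qquad|\theta^{[r]T}Q_r^{-1}e_r|\le\{W_r/(n\bar c)\}^{1/2}.
$$

Thus $|e_r^T\nabla W_r|\le3W_r$ on $\{W_r\le2m\}$. Integration by parts yields

$$
E[F(W_r)e_r^TS]=E[k_rF(W_r)-F'(W_r)e_r^T\nabla W_r]\ge k_rEF(W_r)-C\sqrt m.
$$

On the other hand, $2e_r^TS\le W_r+S^TQ_rS/(n\bar c)$, and $W_r\le y+\sqrt m$ wherever $F(W_r)>0$. Combining these inequalities with (12) proves (11). □

**Theorem 2.** *Let $s>1$, $\sigma^2\equiv1$ and $\tau=1$ on $[-1,1]$. There are positive constants $B,b,c_0$, depending only on $s$ and $\tau$, with the following property. If $m_j\asymp p$, $p=o(n)$ and $p/n^{\kappa(s)}\to\infty$, then for some $t_n\to\infty$,*

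$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup\ \Pr(T_1>t_n)\ge c_0.
$$

*The infimum is over all estimators. The supremum is over models satisfying (C1)–(C5) that have Gaussian predictors and errors, no truncation error, and a nondecreasing link with $g'$ supported in $[-1,1]$.*

**Proof.** In (a) and (b), $x\asymp h^{s-1}$. The growth assumption gives $\Lambda/\sqrt m\to\infty$, and $s<2$ gives $\Lambda/(m^2/n)\to\infty$. Hence $\Lambda/\varrho\to\infty$.

In (c), $m/n^{2/3}\to\infty$, so $\Lambda/\sqrt m\to\infty$ and $\Lambda/\varrho\to\epsilon^2/(256\ell^2)$. This limit can be made arbitrarily large by the choice of $\ell$.

Put $z=c_1\Lambda/80$, which is $o(m)$. In all three cases we can arrange $C\varrho\le c_1z/32$ for large $n$, where $C$ is the constant in (11).

Apply (11) with $r=1$ and $y=k_1+z$. It gives $E[F(W_1)\Pi]\le10z/\Lambda=c_1/8$. Since $0\le\Pi\le1$, Lemma 6 yields

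$$
\Pr(W_1>k_1+z)\ge E[\{1-F(W_1)\}\Pi]\ge c_1/8.
$$

Apply (11) again with $r=2$ and $y=k_2-z/2$. It gives

$$
\Pr(W_2\le k_2-z/2)\le2C\varrho/z\le c_1/16.
$$

Hence $W_1+W_2>m+z/2$ with probability at least $c_1/16$.

Since $I+\theta\theta^T\preceq\operatorname{diag}(Q_1,Q_2)$,

$$
n\,d_1^2(\hat\beta_1,\beta_1)\ge\frac{c(\theta,\omega)}{\bar c}(W_1+W_2).
$$

By (10), the ratio is $1+O_p(m^{-1/2})$, while $z/\sqrt m\to\infty$. Also $\Pr(\|\theta\|>2)\to0$. With probability at least $c_1/16-o(1)$, uniformly over estimators, we therefore have both $\|\theta\|\le2$ and

$$
T_1>t_n:=\frac{z}{4\sqrt{2m}}.
$$

The supremum over models is at least this prior average, and $t_n\to\infty$. □

**Remark 3.** The three branches of (1) have different causes. In (a), $g'$ cannot be learned accurately enough, as in [7]. In (b), the link oscillates on a scale finer than the error in the index. In (c), the obstruction is the error in the index itself. The link is not random in (b) or (c), so those two bounds hold even when it is known.

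## 5. Conclusions

Under (C1)–(C5), the joint normal limit for the squared slope errors and the scalar coefficients holds when $p=o(n^{\kappa(s)})$. When $p/n^{\kappa(s)}\to\infty$ and $p=o(n)$, no estimator keeps the standardized squared error bounded above in probability uniformly over the class. For links of smoothness two, the admissible exponent rises from $1/4$ to $2/3$, and further smoothness does not raise it.

The results have several limitations. The boundary $p\asymp n^{\kappa(s)}$ is not decided. The lower bound uses Gaussian responses and slopes that vary with $n$, so it does not exclude gains from additional structure in the slopes. The bases, score variances, variance function and smoothness $s$ are treated as known. The metric is a population quantity, as in Theorem 2 of [3], and it omits the information carried by index values outside the window. Finally, Step 1 is an exhaustive search, and we have not studied numerical performance. Estimating the bases and the metric at the precision required here is a natural next problem.
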